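\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newcommand{\D}{\mathcal{D}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Prog}{\mathcal{P}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\at}[2]{#1\,\sharp\,#2}
\newcommand{\qgets}[1]{\xleftarrow{#1}}
\newcommand{\VP}{V_{\R}(\Prog)}
\newcommand{\VPP}{V^{+}_{\R}(\Prog)}
\newcommand{\SP}{S_{\R}(\Prog)}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\hs}{\hat{\mathbf{s}}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\nd}{\mathit{nd}}
\newcommand{\pay}{\mathit{pay}}
\newcommand{\sym}{\mathrm{sym}}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{Similarity, Recursion and Finite Failure\\ in Qualified Logic Programming}
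\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\emph{Similarity-based Qualified Logic Programming} combines Horn clauses attenuated over a qualification domain $\D$ with a $\D$-valued relation $\R$ between symbols. Caballero, Rodr\'iguez-Artalejo and Romero-D\'iaz proved that $\R$ can be compiled away without changing the derivable atoms. Their transformation and its later extension to proximity relations compare terms by a recursive predicate. We strengthen their theorem and determine when this recursion can be avoided. We assume finitely many constructors and finitely many pairs of distinct related symbols, and we allow the arguments of a goal to be encoded. For every such proximity relation we give a transformation of linear size that preserves finite failure as well as derivability. If the cuts of $\R$ relevant to each threshold generate an arithmetical lattice of equivalence relations, as happens for all similarity relations over linearly ordered domains, no recursion has to be added, and proofs with $k$ steps correspond to proofs with exactly $2k$ steps. If this condition fails and some constructor has arity at least two, there is a non-recursive program for which every translation that encodes arguments separately needs $\Omega(n)$ steps on some atoms of size $O(n)$. Our first transformation matches this bound.
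\end{abstract}

\section{Introduction}

Two lines of research on uncertainty in \emph{Logic Programming} ($LP$) meet in this paper. The first goes back to van Emden \cite{VE86}, who attached attenuation factors to clauses. The scheme $QLP(\D)$ of \cite{RR08} lets these factors range over a lattice $\D$, called a \emph{qualification domain}. The second line, represented by \cite{GS99,Ses02}, keeps classical clauses and lets different symbols match to a degree given by a \emph{similarity relation} $\R$.

Caballero, Rodr\'iguez-Artalejo and Romero-D\'iaz \cite{CRR08} joined the two lines in the scheme $SQLP(\R,\D)$. Their Theorem 1 turns each program $\Prog$ of that scheme into a $QLP(\D)$ program $\SP$ which derives the same qualified atoms in the signature of $\Prog$. In \cite{CRR14} they extended the method to constraints and to \emph{proximity relations}, which need not be transitive. Both transformations, like the earlier one in \cite{MOV04}, add a recursive predicate $\sim$ that compares terms symbol by symbol. Hence a single inference may be replaced by arbitrarily many, and a goal that fails at once in $\Prog$ may run forever in $\SP$.

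Our aim is to find out how much of this loss is necessary. We use the inference rule of \cite{CRR08}, with an arbitrary qualification domain and a proximity relation that relates finitely many pairs of distinct symbols. The set of constructors is finite and contains a constant. We encode an atom $A$ as an atom $A^*$ that holds several quotients of each argument. The results are the following.
\begin{enumerate}
\item For every $(\R,\D)$ and every $\Prog$ there is a $QLP(\D)$ program $\VPP$, of size linear in $\Prog$, that preserves both derivability and finite failure (Theorem \ref{th:general}). Without an encoding this is impossible, once two distinct constructors are related and some constructor has positive arity (Proposition \ref{prop:encoding}).
\item If $(\R,\D)$ is \emph{arithmetical} (Definition \ref{def:arith}), the predicate $\sim$ can be dropped altogether. The resulting program $\VP$ uses exactly two steps for each step of $\Prog$, and it also preserves termination under leftmost selection (Theorem \ref{th:arith}). This covers all similarity relations with values in a chain, including those of \cite{Ses02}.
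\item If $(\R,\D)$ is not arithmetical and some constructor has arity at least two, then some non-recursive program requires proofs of linear length in every translation that encodes arguments separately (Theorem \ref{th:lower}). On non-recursive programs and ground atoms, $\VPP$ attains this order.
\end{enumerate}
For such signatures and encodings, the worst-case cost of removing $\R$ from a non-recursive program is thus either constant or linear in the size of the atom, and a Chinese remainder condition decides which. The lower bound needs no complexity-theoretic hypothesis.

Section \ref{sec:domains} presents domains, proximity relations and the arithmetical condition. Section \ref{sec:language} recalls the logic and describes its proofs by constraint systems. Section \ref{sec:reduction} contains the transformations, the lower bounds, a comparison with earlier work and an example. Section \ref{sec:conclusions} concludes.

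\section{Qualification Domains and Proximity Relations}\label{sec:domains}

\subsection{Qualification Domains}

\begin{definition}
A \emph{qualification domain} $\D=\langle D,\sqsubseteq,\bot,\top,\circ\rangle$ is a lattice with least element $\bot$ and greatest element $\top\neq\bot$, equipped with an associative, commutative and monotonic operation $\circ$ such that
\[
d\circ\top=d,\qquad d\circ\bot=\bot,\qquad d\circ(e\sqcap e')=(d\circ e)\sqcap(d\circ e').
\]
\end{definition}

As in \cite{CRR14}, we omit the strictness axiom of \cite{CRR08}, so the quasi qualification domains of the latter paper are included. The standard examples are $\U=\langle[0,1],\le,0,1,\times\rangle$, $\W=\langle[0,\infty],\ge,\infty,0,+\rangle$ and their product $\U\times\W$.

\subsection{Proximity Relations and Their Cuts}

We fix a finite set $CS$ of constructors, containing a constant $o$, and infinitely many predicate symbols of each arity.

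\begin{definition}
A \emph{proximity relation} is a symmetric map $\R$ from pairs of symbols to $D$ such that $\R(x,x)=\top$ for all $x$. We require that $\R(x,y)\neq\bot$ for only finitely many pairs with $x\neq y$, and only for symbols of the same kind and arity. It is a \emph{similarity relation} if $\R(x,y)\sqcap\R(y,z)\sqsubseteq\R(x,z)$ always holds.
\end{definition}

For terms and atoms we put $\R(X,X)=\top$ for a variable $X$, and
\[
\R(f(t_1,\dots,t_n),f'(t'_1,\dots,t'_n))=\R(f,f')\sqcap\textstyle\bigsqcap_i\R(t_i,t'_i).
\]
All other pairs have degree $\bot$.

Let $\Lambda$ be the finite set of meets of values of $\R$, with $\bot$ removed. Its elements are called \emph{levels}. For $\lambda\neq\bot$ and for $\bot\neq d\sqsubseteq e$, define the relations on $CS$
\[
E_\lambda=\{(c,c')\mid\lambda\sqsubseteq\R(c,c')\},\qquad
E_{d,e}=\{(c,c')\mid d\sqsubseteq e\circ\R(c,c')\}.
\]
The \emph{cuts} $E_\lambda$ are reflexive and symmetric, and they preserve arities. The relation $E_{d,e}$ lists the replacements that remain possible after attenuation by $e$, when the final qualification must reach $d$. It is itself a cut. Indeed, let $\lambda$ be the meet of all values $r$ of $\R$ with $d\sqsubseteq e\circ r$. Then $d\sqsubseteq e\circ\lambda$ by distributivity, so $\lambda\in\Lambda$ and $E_{d,e}=E_\lambda$.

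We write $\alpha\beta$ for the composition of two relations. A sublattice of the lattice of equivalence relations on $CS$ is \emph{arithmetical} if it is distributive and $\alpha\beta=\beta\alpha$ for all its members. In that case $\alpha\vee\beta=\alpha\beta$.

\begin{definition}\label{def:arith}
The pair $(\R,\D)$ is \emph{arithmetical} if, for each $d\neq\bot$, the relations $E_{d,e}$ with $e\sqsupseteq d$ are equivalence relations and the lattice $L_d$ that they generate is arithmetical.
\end{definition}

\begin{example}\label{ex:arith}
In items 3 and 4, pairs of distinct symbols that are not mentioned have degree $\bot$.
\begin{enumerate}
\item A similarity relation whose values form a chain gives an arithmetical pair, because its cuts are nested equivalence relations. This applies to every similarity relation over $\U$ or $\W$.
\item If $\circ$ is $\sqcap$, every similarity relation gives an arithmetical pair, because $L_d=\{E_d\}$.
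\item Over $\U\times\W$, take four constants $c_{ij}$ with $i,j\in\{0,1\}$, and let $\R(c_{ij},c_{i'j'})=(2^{-|i-i'|},|j-j'|)$. The cuts form a four-element Boolean lattice of permuting relations. The pair is arithmetical, although its cuts are not nested.
\item Over $\U\times\W$, the values $\R(a,b)=(0.8,2)$, $\R(b,c)=(0.5,1)$ and $\R(a,c)=(0.5,2)$ define a similarity relation. Let $d=(0.4,3)$. Then $E_{d,(0.5,1)}$ merges only $a,b$, and $E_{d,(0.8,2)}$ merges only $b,c$. These relations do not permute, so the pair is not arithmetical.
\item If $\R$ is not transitive on constructors, some cut $E_\lambda=E_{\lambda,\top}$ is not transitive, and the pair is not arithmetical. \qed
\end{enumerate}
\end{example}

We will use the classical Chinese remainder theorem for arithmetical lattices (see \cite{KP01,DMPT20}).

\begin{lemma}\label{lem:crt}
Let $\theta_1,\dots,\theta_k$ belong to an arithmetical lattice, and let $(c_i,c_j)\in\theta_i\vee\theta_j$ for all $i,j$. Then some $c$ satisfies $(c,c_i)\in\theta_i$ for all $i$.
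\end{lemma}

\begin{proof}
The case $k=1$ is trivial. Let $c'$ satisfy the first $k-1$ conditions, and put $\theta=\bigcap_{i<k}\theta_i$. Then $(c',c_k)\in\bigcap_{i<k}(\theta_i\vee\theta_k)=\theta\vee\theta_k=\theta\theta_k$. Any $c$ with $(c',c)\in\theta$ and $(c,c_k)\in\theta_k$ will do.
\end{proof}

\section{Proximity-based Qualified Logic Programming}\label{sec:language}

\subsection{Programs and Partial Proofs}

A \emph{program} is a finite set of clauses $p(\bs)\qgets{e}B_1,\dots,B_k$, where $\bs$ is a tuple of terms and $e\neq\bot$. A \emph{qualified atom} has the form $\at{A}{d}$ with $d\neq\bot$.

Besides the ordinary \emph{data variables} we use \emph{symbol variables}, each with the arity of some constructor. A \emph{template} is a term in which symbol variables may stand in place of constructors. A \emph{valuation} maps data variables to terms, and symbol variables to constructors of the same arity. Given a clause head $p(\bs)$, we obtain the templates $\hs$ from $\bs$ by two replacements. Each occurrence of a constructor becomes a fresh symbol variable, and each occurrence of a variable other than its first becomes a fresh data variable. For instance, $\bs=(c(X),X)$ gives $\hs=(F(X),X_1)$.

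For a clause as above, a predicate $p'$ and a valuation $\eta$, the inference rule of $SQLP(\R,\D)$ is
\[
\frac{\at{B_1\eta}{d_1}\quad\cdots\quad\at{B_k\eta}{d_k}}{\at{p'(\hs\eta)}{d}}
\qquad\text{if } d\sqsubseteq e\circ(\delta\sqcap d_1\sqcap\dots\sqcap d_k),
\]
where $\delta=\R(p'(\hs\eta),p(\bs\eta))$ is the \emph{degree} of the inference. This is the rule $SQMP$ of \cite{CRR08} in another notation. The predicate $p'$ and the values of the symbol variables select an atom close to the linearized head, and $\delta$ is the meet of its degree with the degrees of the conditions $X\sim X_i$. When $\R$ is the identity, the conclusion must be $p(\bs\eta)$ and $\delta=\top$, which gives the rule of $QLP(\D)$. We write $\vdash_{\R,\D}$ and $\vdash_{\D}$ for derivability in the two logics. A superscript gives the number of inferences in the proof tree.

\begin{definition}
A \emph{partial proof} is a finite ordered tree of qualified atoms in which each node is either a \emph{step}, inferred from its children by the rule, or an \emph{open leaf}. It has \emph{reach} $n$ if no open leaf has depth less than $n$, the root having depth $0$. Its \emph{outline} is the same tree with only the clause used at each step recorded.
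\begin{enumerate}
\item $\at{A}{d}$ \emph{fails finitely} if, for some $n$, no instance of $\at{A}{d}$ has a partial proof of reach $n$.
\item $\at{A}{d}$ is \emph{left-terminating} if there is a bound on the number of steps in those partial proofs of its instances in which no open leaf precedes a step in preorder.
\end{enumerate}
\end{definition}

For classical programs these notions are, respectively, finite failure under fair $SLD$ resolution \cite{AVE82,LM84} and finiteness of the $SLD$ tree under leftmost selection. A proof is a partial proof without open leaves, so it has every reach. Substitution cannot decrease degrees. Hence instances of partial proofs are partial proofs, and we may take them ground when convenient.

A program is \emph{non-recursive} if the predicates can be ranked by natural numbers so that, in each clause with head predicate $p$, every body predicate has lower rank than every $p'$ with $\R(p',p)\neq\bot$. The proofs from such a program have finitely many outlines.

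\subsection{Proofs as Constraint Systems}

Fix an outline $\tau$. For a step $v$, let $a_v$ be the $\circ$-product of the attenuation values on the path from the root to $v$, both ends included. Suppose that atoms have been placed at the nodes as the rule prescribes, with degree $\delta_v$ at $v$. The best qualifications are obtained by giving $\top$ to the open leaves and the largest permitted value to each step. By distributivity the root then receives $\bigsqcap_v(a_v\circ\delta_v)$. If any node receives $\bot$, so does the root. Therefore the tree can be made into a partial proof with $d\neq\bot$ at the root if and only if
\begin{equation}\label{eq:weight}
d\sqsubseteq a_v\circ\delta_v\quad\text{for every step }v.
\end{equation}

The \emph{shape} of a ground term is obtained by replacing each $n$-ary constructor with a fixed symbol $\bullet_n$. A \emph{constraint} $s\equiv_\alpha t$ consists of two templates and a relation $\alpha$, which is a cut or the identity $\Delta$ on $CS$. A ground valuation $\eta$ \emph{solves} it if $s\eta$ and $t\eta$ have the same shape and have $\alpha$-related constructors at each position. Constraints between tuples are read componentwise.

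Now fix an atom $A$ as well, and rename the clauses of $\tau$ apart from each other and from $A$. Let $p_v(\bs_v)$ be the head of the clause at $v$. The \emph{call} $p'_v(\bt_v)$ at $v$ is $A$ if $v$ is the root, and otherwise it is the corresponding body atom of the parent's clause. We say that $\tau$ is \emph{affordable} for $\at{A}{d}$ if $d\sqsubseteq a_v\circ\R(p'_v,p_v)$ for all steps $v$. In that case $d\sqsubseteq a_v$, and we let $S(A,\tau,d)$ be the system of all constraints
\[
\bt_v\equiv_\Delta\hs_v,\qquad \hs_v\equiv_{E_{d,a_v}}\bs_v .
\]

\begin{lemma}\label{lem:system}
\leavevmode
\begin{enumerate}
\item A ground instance $\at{A'}{d}$ of $\at{A}{d}$ has a partial proof with outline $\tau$ if and only if $\tau$ is affordable and $A'=A\eta$ for some solution $\eta$ of $S(A,\tau,d)$.
\item In $QLP(\D)$, fix $d$ and an outline with at least one step. The atoms $A$ such that $\at{A}{d}$ has a partial proof with this outline form either the empty set or the set of all instances of one atom.
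\end{enumerate}
\end{lemma}

\begin{proof}
1. The constraints $\bt_v\equiv_\Delta\hs_v$ say that each step concludes the atom required of it. The degree $\delta_v$ is $\bot$ if the shapes of $\hs_v\eta$ and $\bs_v\eta$ differ. Otherwise it is the meet of $\R(p'_v,p_v)$ and the degrees of corresponding constructors. By distributivity, \eqref{eq:weight} is then equivalent to affordability together with the remaining constraints.

2. All degrees are $\top$, so \eqref{eq:weight} depends only on the outline and $d$. The other conditions are the equations between calls and heads at the steps below the root. If they are unifiable, apply a most general unifier to the head at the root.
\end{proof}

\section{Reducing Proximities to Qualifications}\label{sec:reduction}

\subsection{A Transformation Based on Views}

Let $\nabla$ be the least equivalence relation on $CS$ that contains all cuts. The finite set $\Theta$ of \emph{views} consists of $\Delta$, $\nabla$ and, if $(\R,\D)$ is arithmetical, the members of all the lattices $L_d$.

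The constructors of the target language are a constant $[c]_\theta$ for each class of each view $\theta$, and a symbol $\nd_n$ of arity $n+1$ for each arity $n$ in $CS$. For each view $\theta$, data variable $X$ and symbol variable $F$, we take distinct target variables $X^\theta$ and $[F]_\theta$. Templates and atoms are encoded by
\[
f(t_1,\dots,t_n)^\theta=\nd_n([f]_\theta,t_1^\theta,\dots,t_n^\theta),
\qquad
p(\bt)^*=p(\bt^\theta:\theta\in\Theta).
\]
Thus $p(\bt)^*$ has one block of arguments for each view. A valuation $\eta$ induces the substitution $\eta^*$ with $X^\theta\mapsto(X\eta)^\theta$ and $[F]_\theta\mapsto[F\eta]_\theta$. It satisfies $t^\theta\eta^*=(t\eta)^\theta$.

\begin{definition}\label{def:trans}
Let $\Prog$ be an $SQLP(\R,\D)$ program, and let $\pay_\lambda$ and $\sim_\lambda$ ($\lambda\in\Lambda$) be new predicates.
\begin{enumerate}
\item $\VP$ consists of the facts $\pay_\lambda\qgets{\lambda}$ and the following \emph{main clauses}. For each clause $p(\bs)\qgets{e}B_1,\dots,B_k$ of $\Prog$, each level $\lambda$ and each $p'$ with $\lambda\sqsubseteq\R(p',p)$, take
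\[
p'(\bu_\theta:\theta\in\Theta)\qgets{e}\pay_\lambda,B_1^*,\dots,B_k^*,
\qquad
\bu_\theta=\begin{cases}\bs^\theta&\text{if }E_\lambda\subseteq\theta,\\ \hs^\theta&\text{otherwise.}\end{cases}
\]
\item $\VPP$ is obtained from $\VP$ by adding to the body of each main clause the \emph{guards} $\bu_\Delta\sim_\lambda\bs^\Delta$, one for each component of $\bs$. For all $\lambda\in\Lambda$ and $(c,c')\in E_\lambda$, it also contains $X\sim_\lambda X\qgets{\top}$ and
\[
\nd_n([c]_\Delta,X_1,\dots,X_n)\sim_\lambda\nd_n([c']_\Delta,Y_1,\dots,Y_n)
\qgets{\top}(X_i\sim_\lambda Y_i)_{1\le i\le n},
\]
where $n$ is the arity of $c$.
\end{enumerate}
\end{definition}

For fixed $CS$ and $\R$, both programs have size linear in that of $\Prog$. Neither depends on the goal or its threshold. In the situation of Example \ref{ex:arith}(1) there are at most $|\Lambda|+1$ views.

A step that uses a main clause is a \emph{main step}. The main steps of a target partial proof determine a source outline, by replacing each main clause with the clause it comes from. Passing from the source to the target is straightforward.

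\begin{lemma}\label{lem:forward}
Let $\at{A}{d}$ have a partial proof from $\Prog$ with outline $\tau$ and $k$ steps. Then $\at{A^*}{d}$ has partial proofs from $\VP$ and $\VPP$ whose main steps determine $\tau$, and whose $\pay$ atoms and guards are completely proved. The first has $2k$ steps. The second has at most $2k+m$ steps, where $m$ is the total size of the conclusions of the $k$ source steps.
\end{lemma}

\begin{proof}
Consider a source step with predicate $p'$, valuation $\eta$ and degree $\delta$. Since $\delta\neq\bot$, it is a level. Use the main clause for $p'$ and $\lambda=\delta$, with the substitution $\eta^*$. The tuples $\hs\eta$ and $\bs\eta$ differ only in $E_\delta$-related constructors, so they have the same $\theta$-encoding whenever $E_\delta\subseteq\theta$. Hence the head becomes $p'(\hs\eta)^*$. The premises $\at{\pay_\delta}{\delta}$ and $\at{(B_i\eta)^*}{d_i}$ give the same bound as in the source step. The first of them takes one step. The guards become $(\hs\eta)^\Delta\sim_\delta(\bs\eta)^\Delta$, and they are proved with qualification $\top$ in at most one step for each symbol or variable occurrence in $\hs\eta$.
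\end{proof}

The converse is harder, because the values of the variables $X^\theta$ in a target proof need not encode a common term, or any term at all. We first record what such a proof does provide.

A \emph{shape assignment} $\mu$ maps data variables to shapes. The shape $s\mu$ is obtained from a template $s$ by replacing each $X$ with $X\mu$, and each $n$-ary constructor or symbol variable with $\bullet_n$. We say that $\mu$ \emph{fits} a system if $s\mu=t\mu$ for each of its constraints $s\equiv_\alpha t$.

\begin{lemma}\label{lem:back}
Take a ground partial proof of an instance of $\at{A^*}{d}$ from $\VP$ or $\VPP$. Select a set of main steps that is closed under parents and whose $\pay$ premises are proved. Let $\tau$ be the outline they determine, and let $\lambda_v$ be the level used at $v$. Then $\tau$ is affordable for $\at{A}{d}$, some shape assignment fits $S(A,\tau,d)$, and there is a ground substitution $\xi$ such that, for each step $v$ of $\tau$:
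\begin{enumerate}
\item $E_{\lambda_v}\subseteq E_{d,a_v}$;
\item $\bt_v^\theta\xi=\hs_v^\theta\xi$ for every view $\theta$;
\item $\hs_v^\theta\xi=\bs_v^\theta\xi$ for every view $\theta\supseteq E_{\lambda_v}$;
\item in the case of $\VPP$, the guards at $v$ are $\hs_v^\Delta\xi\sim_{\lambda_v}\bs_v^\Delta\xi$.
\end{enumerate}
\end{lemma}

\begin{proof}
Condition \eqref{eq:weight}, applied in the target to the $\pay$ step under $v$, gives $d\sqsubseteq a_v\circ\lambda_v$. This proves item 1. Since $\lambda_v\sqsubseteq\R(p'_v,p_v)$, it also proves affordability.

Let $\xi$ combine the substitutions applied to $A^*$ and to the renamed main clauses. If $E_{\lambda_v}\subseteq\theta$, the $\theta$-copies of the fresh variables of $\hs_v$ do not occur in the main clause at $v$, so we are free to define $\xi$ on them. Put $[F]_\theta\xi=[c]_\theta$ if $F$ replaced $c$, and $X_i^\theta\xi=X^\theta\xi$ if $X_i$ replaced $X$. Then item 3 holds, and $\bu_\theta\xi=\hs_v^\theta\xi$ for all views. This gives items 2 and 4.

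For ground target terms define $\mathrm{sh}(\nd_n(w,u_1,\dots,u_n))=\bullet_n(\mathrm{sh}(u_1),\dots,\mathrm{sh}(u_n))$, and $\mathrm{sh}(u)=\bullet_0$ for all other $u$. Put $X\mu=\mathrm{sh}(X^\nabla\xi)$. Then $s\mu=\mathrm{sh}(s^\nabla\xi)$ for every template $s$ of the system. Items 2 and 3 for $\theta=\nabla$ show that $\mu$ fits.
\end{proof}

The next lemma builds a source solution from these data. For a ground target term $u$ and a position $\pi$, that is, a finite sequence of positive integers, define
\[
\sym(\nd_n(w,u_1,\dots,u_n),\varepsilon)=w,\qquad
\sym(\nd_n(w,u_1,\dots,u_n),i\pi)=\sym(u_i,\pi)
\]
for $1\le i\le n$. In all other cases $\sym(u,\pi)$ is a special value $\mathit{nil}$. Two such values are \emph{$\alpha$-compatible} if they are equal, or if they are $[c]_\Delta$ and $[c']_\Delta$ with $(c,c')\in\alpha$.

\begin{lemma}\label{lem:glue}
Let $\mu$ fit a finite system $S$, and let $\xi$ be a ground target substitution. Each of the following conditions implies that $S$ has a solution in which every data variable $X$ of $S$ receives a term of shape $X\mu$.
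\begin{enumerate}
\item[(a)] For each constraint $s\equiv_\alpha t$ of $S$ and each position $\pi$ of $s\mu$, the values $\sym(s^\Delta\xi,\pi)$ and $\sym(t^\Delta\xi,\pi)$ are $\alpha$-compatible.
\item[(b)] The relations used in $S$ belong to an arithmetical lattice $L$ with $\Delta\in L\subseteq\Theta$, and $s^\theta\xi=t^\theta\xi$ whenever $s\equiv_\alpha t$ is in $S$ and $\alpha\subseteq\theta\in L$.
\end{enumerate}
\end{lemma}

\begin{proof}
We build an undirected graph. Its vertices are the constructors, the symbol variables of $S$, and the pairs $(X,\pi)$ where $X$ is a data variable of $S$ and $\pi$ is a position of $X\mu$. The arity of $(X,\pi)$ is that of the node $\pi$ of $X\mu$. Each position $\pi$ of $s\mu$ determines a vertex $s@\pi$, by
\[
X@\pi=(X,\pi),\qquad f(t_1,\dots,t_n)@\varepsilon=f,\qquad f(t_1,\dots,t_n)@i\pi=t_i@\pi .
\]
For each constraint $s\equiv_\alpha t$ and each position $\pi$ of $s\mu=t\mu$, join $s@\pi$ and $t@\pi$ by an edge labelled $\alpha$. The ends of an edge have equal arities.

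It suffices to find a \emph{colouring}: an arity-preserving map $\chi$ from vertices to constructors that fixes the constructors and sends the ends of each $\alpha$-edge to $\alpha$-related symbols. A solution is then obtained by sending $F$ to $\chi(F)$, and $X$ to the term of shape $X\mu$ with $\chi(X,\pi)$ at position $\pi$.

For a view $\theta$, put $\ell_\theta(f)=[f]_\theta\xi$ for constructors and symbol variables, and $\ell_\theta(X,\pi)=\sym(X^\theta\xi,\pi)$. Induction on $s$ gives
\begin{equation}\label{eq:read}
\ell_\theta(s@\pi)=\sym(s^\theta\xi,\pi)\quad\text{for every position $\pi$ of $s\mu$.}
\end{equation}

\emph{Assume (a).} Choose a default constructor for each arity in $CS$. Let $\chi(x)=c$ if $\ell_\Delta(x)=[c]_\Delta$ and $c$ has the arity of $x$. Otherwise let $\chi(x)$ be the default of that arity. Constructors are fixed by $\chi$. Let $x,y$ be the ends of an $\alpha$-edge. By \eqref{eq:read}, $\ell_\Delta(x)$ and $\ell_\Delta(y)$ are $\alpha$-compatible. If they are equal, then $\chi(x)=\chi(y)$. Otherwise they are $[c]_\Delta,[c']_\Delta$ with $(c,c')\in\alpha$. As $c$ and $c'$ have equal arities, either $x,y$ receive $c,c'$, or both receive the same default. Since $\alpha$ is reflexive, $\chi$ is a colouring.

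\emph{Assume (b).} We treat each connected component separately. The \emph{weight} of a walk is the join in $L$ of its labels, and it is $\Delta$ for the empty walk. Let $\partial(x,y)\in L$ be the meet of the weights of all walks from $x$ to $y$. As $L$ is finite and distributive, $\partial(x,z)\vee\partial(z,y)$ is the meet of the weights of the walks from $x$ to $y$ through $z$. Hence
\begin{equation}\label{eq:triangle}
\partial(x,y)\subseteq\partial(x,z)\vee\partial(z,y).
\end{equation}
By (b) and \eqref{eq:read}, $\ell_\theta$ is constant along a walk of weight $\theta$. If such a walk joins constructors $c,c'$, then $[c]_\theta=[c']_\theta$, that is, $(c,c')\in\theta$. Intersecting over all walks gives $(c,c')\in\partial(c,c')$.

Start with $\chi(c)=c$ on the constructors of the component. We extend $\chi$ one vertex at a time, keeping $(\chi(x),\chi(y))\in\partial(x,y)$ for all coloured $x,y$. Let $z$ be uncoloured. If no vertex of the component is coloured yet, give $z$ any constructor of its arity. Otherwise \eqref{eq:triangle} and Lemma \ref{lem:crt} provide $c$ with $(c,\chi(x))\in\partial(z,x)$ for all coloured $x$. Views preserve arities, so $c$ has the arity of $z$, and we put $\chi(z)=c$. The final map is a colouring, because $\partial(x,y)\subseteq\alpha$ for the ends of an $\alpha$-edge.
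\end{proof}

We can now prove the two equivalence theorems. The first requires neither transitivity nor any condition on $\D$.

\begin{theorem}\label{th:general}
Let $\R$ be a proximity relation, $\Prog$ an $SQLP(\R,\D)$ program, $A$ an atom and $d\neq\bot$.
\begin{enumerate}
\item $\Prog\vdash_{\R,\D}\at{A}{d}\iff\VPP\vdash_\D\at{A^*}{d}$.
\item $\at{A}{d}$ fails finitely in $\Prog$ if and only if $\at{A^*}{d}$ fails finitely in $\VPP$.
\item If $\Prog$ is non-recursive, $A$ is ground and $\at{A}{d}$ is derivable, then $\at{A^*}{d}$ has a proof from $\VPP$ with $O(|A|)$ steps. The constant is independent of $A$ and $d$.
\end{enumerate}
\end{theorem}

\begin{proof}
We begin with a property of guards.
\begin{quote}
(G) If a ground atom $u\sim_\lambda u'$ has a partial proof of reach greater than the length of $\pi$, then $\sym(u,\pi)$ and $\sym(u',\pi)$ are $E_\lambda$-compatible.
\end{quote}
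To see this, use induction on $\pi$. The root is a step. If it uses the fact $X\sim_\lambda X$, then $u=u'$. Otherwise it uses the clause for some $(c,c')\in E_\lambda$, of arity $n$. For $\pi=\varepsilon$ the two values are $[c]_\Delta$ and $[c']_\Delta$. For $\pi=i\pi'$ they are both $\mathit{nil}$ if $i>n$, and otherwise the induction hypothesis applies to the $i$-th premise.

\medskip\noindent
1. Lemma \ref{lem:forward} gives the implication from left to right. For the converse, suppose first that $A$ is ground. Apply Lemma \ref{lem:back} to all main steps of a ground proof of $\at{A^*}{d}$. The guards have complete proofs, so (G) and items 1, 2 and 4 of that lemma give condition (a) of Lemma \ref{lem:glue} for $S(A,\tau,d)$. The system is therefore solvable, and Lemma \ref{lem:system} gives a proof of $\at{A}{d}$ with outline $\tau$.

If $A$ is not ground, we \emph{freeze} its variables. For each variable $X$ of $A$, add a new constant $k_X$ related only to itself. Every cut and view gains just the pairs $(k_X,k_X)$. The levels, the main clauses and the arithmetical condition are unaffected, and the predicates $\sim_\lambda$ only gain clauses. Substituting $(k_X)^\theta$ for $X^\theta$ in the target proof and using the ground case, we get a source proof of $\at{A\{X\mapsto k_X\}_X}{d}$. No symbol variable takes a value $k_X$ in it, since the degree of that step would be $\bot$. Replacing each $k_X$ by $X$ thus preserves all steps and degrees. It gives a proof of $\at{A}{d}$ with the same outline.

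\medskip\noindent
2. If instances of $\at{A}{d}$ have partial proofs of every reach, so do instances of $\at{A^*}{d}$, by Lemma \ref{lem:forward} and the identity $(A\eta)^*=A^*\eta^*$.

Conversely, suppose that $\at{A^*}{d}$ does not fail finitely, and fix $n$. There are finitely many source outlines whose steps all have depth less than $n$. For each such $\tau$ that is affordable and whose system $S(A,\tau,d)$ has a fitting shape assignment, choose one, say $\mu_\tau$. Let $m\ge1$ exceed the lengths of all positions of the shapes $s\mu_\tau$, where $s$ ranges over the sides of the constraints of these systems.

Take a ground partial proof of reach $n+m$ of an instance of $\at{A^*}{d}$. Select its main steps of depth less than $n$. Their $\pay$ premises are proved, and their guards have partial proofs of reach $m$. By Lemma \ref{lem:back} they determine an outline $\tau$ for which $\mu_\tau$ is defined. By (G) and the choice of $m$, condition (a) of Lemma \ref{lem:glue} holds for $\mu_\tau$ and the substitution $\xi$ of Lemma \ref{lem:back}. So some instance of $\at{A}{d}$ has a partial proof with outline $\tau$. All its open leaves have depth $n$. As $n$ was arbitrary, $\at{A}{d}$ does not fail finitely.

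\medskip\noindent
3. Let $\tau$ be the outline of a proof of $\at{A}{d}$, let $v_0$ be its root, and let $\eta$ solve $S=S(A,\tau,d)$. Delete from $S$ the constraints $\bt_{v_0}\equiv_\Delta\hs_{v_0}$, and read the others as equations between shapes, with the data variables as unknowns. These equations depend only on $\tau$. Let $\nu$ be a most general unifier of them. The shapes given by $\eta$ have the form $\nu\kappa$ for some $\kappa$.

Let $\kappa'$ agree with $\kappa$ on the variables of $\hs_{v_0}\nu$ and send all other variables to $\bullet_0$. Then $\mu=\nu\kappa'$ fits $S$. Every value of $\kappa'$ is $\bullet_0$ or a subtree of the shape of an argument of $A$. Since there are finitely many possible $\tau$, all shapes $\hs_v\mu$ have size $O(|A|)$.

Condition (a) of Lemma \ref{lem:glue} holds with $\xi=\eta^*$, because $\eta$ solves $S$. So $S$ has a solution with shapes $\mu$. This gives a source proof with a bounded number of steps, whose conclusions have size $O(|A|)$. Now apply Lemma \ref{lem:forward}.
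\end{proof}

\begin{theorem}\label{th:arith}
Let $(\R,\D)$ be arithmetical, $\Prog$ an $SQLP(\R,\D)$ program, $A$ an atom and $d\neq\bot$.
\begin{enumerate}
\item Every proof of $\at{A^*}{d}$ from $\VP$ has an even number of steps, and for all $k$,
\[
\Prog\vdash^{k}_{\R,\D}\at{A}{d}\iff\VP\vdash^{2k}_{\D}\at{A^*}{d}.
\]
\item Some instance of $\at{A}{d}$ has a partial proof with outline $\tau$ if and only if some instance of $\at{A^*}{d}$ has a partial proof from $\VP$ whose main steps determine $\tau$ and whose $\pay$ atoms are proved.
\item $\at{A}{d}$ fails finitely in $\Prog$ if and only if $\at{A^*}{d}$ does in $\VP$. The same holds for left termination.
\item If $\Prog$ is non-recursive, so is $\VP$.
\end{enumerate}
\end{theorem}

\begin{proof}
We start with item 2. One direction is Lemma \ref{lem:forward}. For the other, apply Lemma \ref{lem:back} to all main steps. The lattice $L=L_d\cup\{\Delta\}$ is arithmetical, lies in $\Theta$, and contains all relations used in $S(A,\tau,d)$. If $E_{d,a_v}\subseteq\theta\in L$, then $E_{\lambda_v}\subseteq\theta$. Items 2 and 3 of Lemma \ref{lem:back} therefore give condition (b) of Lemma \ref{lem:glue}. The system is solvable, and Lemma \ref{lem:system} supplies the partial proof.

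In a complete target proof, each main step has exactly one $\pay$ step under it, and there are no other steps. So item 1 follows from item 2 when $A$ is ground. For general $A$, use Lemma \ref{lem:forward} in one direction and freeze variables in the other, as in Theorem \ref{th:general}.

For item 3, a source partial proof of reach $n$ gives a target one of reach $n$. A target partial proof of reach $n+1$ gives a source one of reach $n$: keep its main steps of depth less than $n$, with their $\pay$ steps, and apply item 2. This settles finite failure.

Next consider partial proofs in which no open leaf precedes a step. Lemma \ref{lem:forward} preserves this property, since $\pay$ atoms come first in the bodies. In a target partial proof with this property, only the last step can have an open $\pay$ premise. If it does, turn that step into an open leaf. By item 2, a target partial proof with $k$ main steps then yields a source one, with the same property and at least $k-1$ steps. So the numbers of steps are bounded on one side exactly when they are bounded on the other.

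For item 4, raise all ranks by one and give rank $0$ to the predicates $\pay_\lambda$.
\end{proof}

\subsection{Limits of Any Transformation}

We first show that Theorem \ref{th:general}(2) cannot hold for a transformation that leaves goals unchanged.

\begin{proposition}\label{prop:encoding}
Suppose that $\R(c,c')=\lambda\neq\bot$ for distinct constructors $c,c'$, and that some constructor $h$ has positive arity. Write $K[t]=h(t,o,\dots,o)$, and let $\Prog=\{p(Z,Z)\qgets{\top}\}$. Then $\at{p(X,K[X])}{\lambda}$ fails finitely in $\Prog$. It does not fail finitely in any $QLP(\D)$ program $\Q$ that derives all ground qualified atoms derivable from $\Prog$.
\end{proposition}

\begin{proof}
Since $\R(t,K[t])=\bot$ for all $t$, no instance has a partial proof of reach $1$ from $\Prog$.

Let $t_0=c(o,\dots,o)$ and $t'_0=c'(o,\dots,o)$, and fix $n\ge1$. For every $M$, the program $\Q$ derives $\at{p(K^M[t_0],K^M[t'_0])}{\lambda}$. Cut these proofs at depth $n$. One outline occurs for infinitely many $M$. By Lemma \ref{lem:system}(2), the atoms having a partial proof with that outline and qualification $\lambda$ are the instances of one atom $p(u,u')$.

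Choose one of these $M$ greater than the depths of $u$ and $u'$. The leftmost branches of $u$ and $u'$ then end in variables $Y$ and $Y'$, at depths $i,j<M$. The matching substitution sends them to $K^{M-i}[t_0]$ and $K^{M-j}[t'_0]$, and it sends all other variable occurrences to $o$. These two terms differ from $o$. They also differ from each other, since equal sizes would force $i=j$ and $t_0\neq t'_0$. Hence $Y$ and $Y'$ are distinct and each occurs once. Send them instead to $K^j[o]$ and $K^{i+1}[o]$. We obtain $p(K^{i+j}[o],K^{i+j+1}[o])$, an instance of $p(X,K[X])$ with a partial proof of reach $n$.
\end{proof}

Next we show that the hypothesis of Theorem \ref{th:arith} is necessary, whatever target program and argument encodings are used. The encodings may depend on the program, and they may be arbitrarily large or non-computable. We require only that arguments be encoded separately. Some restriction is needed, since an encoding of a whole atom could contain the answer.

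\begin{theorem}\label{th:lower}
Suppose that $(\R,\D)$ is not arithmetical and that some constructor has arity at least two. Then there are $d\neq\bot$, a non-recursive program $\Prog$ and a predicate $r$ of arity $k\in\{2,3\}$ with the following property.

Let $\Q$ be a $QLP(\D)$ program with $N$ clauses, over any signature. Let $r'$ be a predicate, $d'\neq\bot$, and $\varphi_1,\dots,\varphi_k$ maps from ground terms to tuples of terms, each of a fixed length. Assume that for all ground $t_1,\dots,t_k$,
\[
\Prog\vdash_{\R,\D}\at{r(t_1,\dots,t_k)}{d}\iff
\Q\vdash_\D\at{r'(\varphi_1(t_1),\dots,\varphi_k(t_k))}{d'}.
\]
Then for each $n\ge1$ there is a derivable ground atom $\at{r(t_1,\dots,t_k)}{d}$ of size $O(n)$ such that every proof of its translation has at least
\[
\frac{\log(9/8)}{2\log(N+1)}\;n
\]
steps. In particular, $\Q$ is recursive.
\end{theorem}

\begin{proof}
Fix $d$ for which the condition of Definition \ref{def:arith} fails.

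\emph{Definable relations.} Call a relation $\rho\subseteq CS^k$ \emph{definable} if it is given by an existentially quantified conjunction of conditions $(x,y)\in E_{d,e}$ that connect all the variables. Definable binary relations are closed under intersection and composition. The join of two equivalence relations $\alpha,\beta$ is $(\alpha\beta)^{|CS|}$. So if all the $E_{d,e}$ are equivalence relations, every member of $L_d$ is definable.

Given a definition of $\rho$, choose predicates $r$ and $q_e$ related only to themselves. Let $\Prog$ consist of a fact $q_e(X,X)\qgets{e}$ for each $e$ in the definition, and one clause with head $r(X_1,\dots,X_k)$ and attenuation $\top$. The body of this clause has an atom $q_e(X,Y)$ for each condition $(x,y)\in E_{d,e}$. This program is non-recursive.

By Lemma \ref{lem:system}, $\at{r(t_1,\dots,t_k)}{d}$ is derivable exactly when the corresponding constraints $X\equiv_{E_{d,e}}Y$ have a solution with $X_i\mapsto t_i$. Suppose that the ground terms $t_i$ have a common shape. Then this happens if and only if, at every position, their constructors form a tuple of $\rho$. Indeed, by connectedness all terms in a solution have that shape. Conversely, witnesses chosen position by position have the right arities and so assemble into terms.

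Let $g$ have arity at least two. For words over constructors of one arity $m$, define $\langle\varepsilon\rangle=o$ and
\[
\langle cw\rangle=c(\langle w\rangle,o,\dots,o)\ \text{ if }m\ge1,\qquad
\langle cw\rangle=g(c,\langle w\rangle,o,\dots,o)\ \text{ if }m=0.
\]
Words of length $n$ give terms of a common shape and of size $O(n)$. Call a tuple $(x_1,\dots,x_k)$ of such words \emph{good} if $\at{r(\langle x_1\rangle,\dots,\langle x_k\rangle)}{d}$ is derivable. By reflexivity $\rho$ contains all tuples $(c,\dots,c)$. So a tuple of words is good exactly when its letters form a tuple of $\rho$ at each of the $n$ places.

\emph{Covering by outlines.} An outline of a proof from $\Q$ \emph{covers} a tuple of words if the translated atom has a proof with that outline and qualification $d'$. Covered tuples are good. By Lemma \ref{lem:system}(2), the atoms proved by an outline that covers something are the instances of one atom $r'(\mathbf{w}_1,\dots,\mathbf{w}_k)$. A tuple is covered exactly when each $\varphi_i(\langle x_i\rangle)$ is an instance of $\mathbf{w}_i$ and the $k$ matching substitutions agree pairwise on shared variables. The covered set therefore has the form
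\begin{equation}\label{eq:cover}
T=\{(x_1,\dots,x_k)\mid x_i\in W_i\text{ for all }i,\ g_{ij}(x_i)=g_{ji}(x_j)\text{ for all }i\neq j\}
\end{equation}
for some sets $W_i$ and functions $g_{ij}$.

The outline of a proof is determined by its list of clauses in preorder. So there are at most $(N+1)^s$ outlines with at most $s$ steps. It now suffices to choose $\rho$ so that at least $(9/8)^{n/2}$ sets of the form \eqref{eq:cover}, each consisting of good tuples, are needed to cover all good tuples.

\emph{Case 1: some $E_{d,e}$ is not transitive, or all are transitive and two members of $L_d$ do not permute.} Let $\rho$ be that $E_{d,e}$ in the first situation. In the second, let $\rho=\alpha\beta$, where $\alpha\beta\neq\beta\alpha$. This relation is not transitive either. Otherwise $\beta\alpha\subseteq\alpha\beta\alpha\beta\subseteq\alpha\beta$, and taking converses would give equality.

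So $\rho$ is definable and reflexive, and there are $(a,b),(b,c)\in\rho$ with $(a,c)\notin\rho$. In particular $a\neq b\neq c$. Restrict attention to $x_1\in\{a,b\}^n$ and $x_2\in\{b,c\}^n$. There are $3^n$ good pairs.

A set \eqref{eq:cover} is a union of non-empty rectangles $I_j\times J_j$, one for each common value of $g_{12}$ and $g_{21}$. The $I_j$ are pairwise disjoint, and so are the $J_j$. In a rectangle of good pairs, each place holds $b$ in all words of $I_j$ or in all words of $J_j$. Hence $|I_j||J_j|\le2^n$, and the Cauchy--Schwarz inequality gives
\[
|T|=\sum_j|I_j||J_j|\le2^{n/2}\sum_j\sqrt{|I_j||J_j|}\le2^{3n/2}.
\]
At least $3^n/2^{3n/2}=(9/8)^{n/2}$ sets are needed.

\emph{Case 2: the members of $L_d$ permute, but $L_d$ is not distributive.} A lattice of permuting equivalence relations is modular, since $\alpha\subseteq\gamma$ implies $\gamma\cap\alpha\beta=\alpha(\beta\cap\gamma)$. By Birkhoff's theorem, a modular lattice that is not distributive has a five-element diamond as a sublattice \cite[Section I.3]{BS81}. So there are $\alpha,\beta,\gamma\in L_d$ whose pairwise meets all equal some $\iota$, and whose pairwise joins all equal some $\omega\neq\iota$.

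Choose an $\omega$-class $C$ that contains at least two $\iota$-classes. Since $\alpha\beta=\omega$ and $\alpha\cap\beta=\iota$, each $\alpha$-class in $C$ meets each $\beta$-class in $C$ in exactly one $\iota$-class. The same holds for the other two pairs of relations. Counting $\iota$-classes shows that $\alpha$, $\beta$ and $\gamma$ have the same number $q\ge2$ of classes in $C$. Let $C_1,C_2,C_3$ be sets of representatives of these three partitions, and take the definable relation
\[
\rho=\{(a,b,c)\mid\exists z\,[(z,a)\in\alpha,\ (z,b)\in\beta,\ (z,c)\in\gamma]\}.
\]
In $C_1\times C_2\times C_3$, any two coordinates extend in exactly one way to a triple of $\rho$. Restrict attention to words $x_i\in C_i^n$. There are $q^{2n}$ good triples, and any two words of a good triple determine the third.

Map each triple of a set \eqref{eq:cover} to the point $(g_{12}(x_1),g_{23}(x_2),g_{31}(x_3))$. This map is injective. Indeed, if $(x_1,x_2,x_3)$ and $(x'_1,x'_2,x'_3)$ have the same image, then $(x'_1,x_2,x_3)$ also lies in $T$. It is therefore good, which forces $x'_1=x_1$. The other two words are treated in the same way.

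Any two coordinates of the image point are determined by a single word. So each of the three plane projections of the image has at most $q^n$ points. The Loomis--Whitney inequality \cite{LW49} bounds the square of the size of a finite set of triples by the product of the sizes of its three plane projections. Hence $|T|\le q^{3n/2}$, and at least $q^{n/2}\ge(9/8)^{n/2}$ sets are needed.
\end{proof}

Up to the order of arguments, $A\mapsto A^*$ is an encoding of the kind allowed in Theorem \ref{th:lower}. So the bound in Theorem \ref{th:general}(3) has the optimal order under the hypotheses of that theorem. Moreover, if some constructor has arity at least two, Theorems \ref{th:arith} and \ref{th:lower} give an exact criterion: all non-recursive programs have non-recursive translations with separately encoded arguments if and only if $(\R,\D)$ is arithmetical.

\subsection{Comparison with Earlier Work}

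Head linearization, the $\pay$ atoms and the clauses for $\sim$ are taken from \cite{CRR08}. The equivalence theorem of that paper concerns successful derivations, as do its extension in \cite{CRR14} and the simulation in \cite{MOV04}. Under the hypotheses of Proposition \ref{prop:encoding}, $\SP$ does not preserve finite failure. Theorem \ref{th:general} repairs this by means of the view $\nabla$, which lets ordinary unification compare shapes. Theorem \ref{th:arith} removes the recursive comparison, and Theorem \ref{th:lower} shows that it must stay in cases such as Example \ref{ex:arith}(4), even though that relation is transitive.

The idea of replacing symbols by their classes comes from the program $\Prog_\lambda$ of \cite{Ses02}. That program uses one cut, fixed in advance, for a classical program and a similarity relation with values in $[0,1]$. With attenuation, a single proof may use different cuts at different steps. The program $\VP$ keeps all the relevant quotients together and never checks that they come from one term. Lemma \ref{lem:glue}(b) shows that, in the arithmetical case, no check is needed.

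Dedicated algorithms solve unification problems for proximity relations \cite{KP19} and for several similarity relations \cite{DKMP20}. Our separation of shapes from symbols follows the two phases of \cite{KP19}. Those algorithms replace syntactic unification, whereas our target programs use nothing else.

Two further ingredients are borrowed. The one-point extension in Lemma \ref{lem:glue}(b) is the known metric reading of the Chinese remainder condition \cite{KP01,DMPT20}. For $k=2$, the sets \eqref{eq:cover} are the \emph{blocky} sets of communication complexity with equality oracles, and Case 1 of Theorem \ref{th:lower} applies the rectangle counting used in that area \cite{PSS23,GHR25} to set disjointness. The contributions of this paper are the two transformations, their preservation properties, and the criterion that separates constant from linear cost.

\subsection{A Goal Solving Example}

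Let $CS=\{o,f,g\}$ with $f$ and $g$ unary, let $\R(f,g)=0.9$ over $\U$, and let $\Prog$ consist of the fact $p(Z,Z)\qgets{1}$. The levels are $1$ and $0.9$, and the views are $\Delta=E_1$ and $\nabla=E_{0.9}$. We write $Z$ for $Z^\Delta$ and $Z'$ for $Z^\nabla$. Then $\VP$ is
\[
\begin{array}{ll}
p(Z,Z,Z',Z')\qgets{1}\pay_1, &\qquad \pay_1\qgets{1},\\[2pt]
p(Z,Z_1,Z',Z')\qgets{1}\pay_{0.9}, &\qquad \pay_{0.9}\qgets{0.9}.
\end{array}
\]
Write $k$ for the constant $[f]_\nabla=[g]_\nabla$. The goal $p(f(X),g(Y))$ is encoded as
\[
p\bigl(\nd_1([f]_\Delta,X),\ \nd_1([g]_\Delta,Y),\ \nd_1(k,X'),\ \nd_1(k,Y')\bigr).
\]
Its search tree is finite and has the single answer $X'=Y'$, with qualification $0.9$. This answer describes all solutions: the values of $X$ and $Y$ must coincide once $f$ and $g$ are identified. The program $\SP$ enumerates infinitely many answers for the same goal.

For the goal $p(X,f(X))$, both main clauses require $X'=\nd_1(k,X')$. The occur check rejects this equation, so the goal fails at once. In $\SP$ it leads to the call $X\sim f(X)$, which reproduces itself forever without any loss of qualification.

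\section{Conclusions}\label{sec:conclusions}

For finitely many constructors and finitely many pairs of distinct related symbols, we have strengthened the reduction of \cite{CRR08} by encoding each term through its quotients. For every proximity relation, derivability and finite failure can be preserved together. For arithmetical pairs $(\R,\D)$, the reduction adds no recursion, doubles the number of steps and preserves left termination. For all other pairs, given a constructor of arity at least two, some non-recursive program needs linearly many steps under any separate encoding of its arguments.

Two questions are not addressed here. We have not shown that left termination can be preserved for non-arithmetical pairs. We have also worked with the inference rule of \cite{CRR08}, and the scheme of \cite{CRR14} has a different rule, thresholds in clause bodies and a constraint domain. Such thresholds let one proof test more cuts, so Definition \ref{def:arith} would have to be adapted to that setting.

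\begin{thebibliography}{99}

\bibitem{AVE82}
K.R. Apt and M.H. van Emden.
Contributions to the theory of logic programming.
\emph{Journal of the ACM}, 29(3):841--862, 1982.

\bibitem{BS81}
S. Burris and H.P. Sankappanavar.
\emph{A Course in Universal Algebra}. Springer, 1981.

\bibitem{CRR08}
R. Caballero, M. Rodr\'iguez-Artalejo and C.A. Romero-D\'iaz.
Similarity-based reasoning in qualified logic programming.
In \emph{Proceedings of PPDP'08}. ACM, 2008. Revised edition on arXiv, 2010.

\bibitem{CRR14}
R. Caballero, M. Rodr\'iguez-Artalejo and C.A. Romero-D\'iaz.
A transformation-based implementation for CLP with qualification and proximity.
\emph{Theory and Practice of Logic Programming}, 14(1):1--63, 2014. arXiv:1201.5418.

\bibitem{DMPT20}
C. Delhomm\'e, M. Miyakawa, M. Pouzet and H. Tatsumi.
Preservation of discrete structures. A metric point of view.
arXiv:2004.05139, 2020.

\bibitem{DKMP20}
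B. Dundua, T. Kutsia, M. Marin and C. Pau.
Constraint solving over multiple similarity relations.
In \emph{Proceedings of FSCD 2020}, LIPIcs, article 30, 2020.

\bibitem{GS99}
G. Gerla and M.I. Sessa.
Similarity in logic programming.
In \emph{Fuzzy Logic and Soft Computing}, pages 19--31. Kluwer, 1999.

\bibitem{GHR25}
M. G\"o\"os, N. Harms and A. Riazanov.
Equality is far weaker than constant-cost communication.
arXiv:2507.11162, 2025.

\bibitem{KP01}
K. Kaarli and A.F. Pixley.
\emph{Polynomial Completeness in Algebraic Systems}. Chapman \& Hall/CRC, 2001.

\bibitem{KP19}
T. Kutsia and C. Pau.
Solving proximity constraints.
In \emph{Proceedings of LOPSTR 2019}, LNCS. Springer, 2020.

\bibitem{LM84}
J.-L. Lassez and M.J. Maher.
Closures and fairness in the semantics of programming logic.
\emph{Theoretical Computer Science}, 29:167--184, 1984.

\bibitem{LW49}
L.H. Loomis and H. Whitney.
An inequality related to the isoperimetric inequality.
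\emph{Bulletin of the American Mathematical Society}, 55:961--962, 1949.

\bibitem{MOV04}
J. Medina, M. Ojeda-Aciego and P. Vojt\'a\v{s}.
Similarity-based unification: A multi-adjoint approach.
\emph{Fuzzy Sets and Systems}, 146:43--62, 2004.

\bibitem{PSS23}
T. Pitassi, M. Shirley and A. Shraibman.
The strength of equality oracles in communication.
In \emph{Proceedings of ITCS 2023}, LIPIcs, 2023.

\bibitem{RR08}
M. Rodr\'iguez-Artalejo and C.A. Romero-D\'iaz.
Quantitative logic programming revisited.
In \emph{Proceedings of FLOPS'08}, LNCS 4989, pages 272--288. Springer, 2008.

\bibitem{Ses02}
M.I. Sessa.
Approximate reasoning by similarity-based SLD resolution.
\emph{Theoretical Computer Science}, 275:389--426, 2002.

\bibitem{VE86}
M.H. van Emden.
Quantitative deduction and its fixpoint theory.
\emph{Journal of Logic Programming}, 3(1):37--53, 1986.

\end{thebibliography}

\end{document}
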